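# Schwarz–Christoffel Polygons and the Traps of Strongly Excited Time-Periodic Lyapunov Feedback on SU(n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-periodic Lyapunov method of Silveira, Pereira da Silva and Rouchon uses left-translations to keep the tracking error of a controllable driftless system on $\mathrm{SU}(n)$ away from the unwanted critical points of $\Re\operatorname{tr}$. We determine what happens without them, for $n\ge3$ and for the random sine references of that method, in the limit of large amplitude $a$ with $n_f\gg a^2$ harmonics. The error then follows the gradient flow of $\Re\operatorname{tr}$, which we integrate exactly. A Schwarz–Christoffel map turns the goal into a convex polygon and the trajectory into a ray, and the side hit by the ray gives the limit. The goals that this flow reaches have Haar measure $1$ for $n\le4$, and Haar measure asymptotic to $\sqrt{\pi/\log n}$ as $n\to\infty$. In the same excitation limit, an explicit constant phase in the Lyapunov function replaces all translations for each goal outside the cut locus of the identity, and one intermediate point is enough for every goal.

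## I. INTRODUCTION

Let $H_1,\dots,H_m$ generate the Lie algebra $\mathfrak{su}(n)$, with $n\ge3$, and consider
$$\dot X=\sum_{k=1}^m u_kH_kX,\qquad X(0)=I. \tag{1}$$
In the periodic motion planning problem of [1], $X$ must asymptotically track a periodic trajectory $X_r$ of the same equation that starts at a goal $X_\infty\in\mathrm{SU}(n)$. We normalize the period to $1$. The feedback of [1] increases $V(Z)=\Re\operatorname{tr}Z$ along the error $Z=X^\dagger X_r$. Its convergence is proved when $V(X_\infty)$ exceeds the second largest critical value $\delta$ of $V$. Other goals are treated in $N$ steps, by left-translations of the error. The reference controls proposed in [1] are
$$u_k^r(t)=\sum_{\ell=1}^{n_f}a_{k\ell}\sin(2\pi\ell t),\qquad a_{k\ell}\text{ independent and uniform on }[-a,a]. \tag{2}$$

This paper asks: *if the translations are left out, which gate is generated, and how often is it the right one?*

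Theorem 3 in Section II gives the answer in the *high-excitation limit*
$$a\to\infty,\qquad n_f/a^2\to\infty,\qquad\text{with system (1) and the gains fixed.} \tag{3}$$
The answer does not depend on the system or on the gains. Put $\omega=e^{2\pi i/n}$. For almost every goal, the primitive of $\det(I+\zeta X_\infty)^{-2/n}$ maps the unit disc onto an equiangular $n$-gon whose outward normals are the powers of $\omega$. If the positive real axis leaves it through the side with normal $\omega^k$, the generated gate is $\omega^kX_\infty$. For a Haar-distributed goal we obtain the exact law of $k$, and its asymptotics when $n\to\infty$ after the limit (3). Turning the ray towards the side with normal $1$ gives a feedback that needs no switching.

The critical points of $V$ on $\mathrm{SU}(n)$ are classified in [4], [5], and they include non-global maxima when $n\ge5$. Local tracking on compact semisimple groups is studied in [3]. On $\mathrm U(n)$, traps are avoided in [2] by means of another Lyapunov function. Dynnikov and Veselov [6] integrate the gradient flow of $V$ on $\mathrm O(n)$, $\mathrm U(n)$ and $\mathrm{Sp}(n)$ by the Cayley transform. On $\mathrm{SU}(n)$ the determinant constraint couples the eigenvalues, and their formula does not apply. To our knowledge, the integration on $\mathrm{SU}(n)$, the description of the basins and their volumes are new.

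Our first step is the Möbius reduction of globally coupled oscillators, due to Watanabe and Strogatz (see [7]). Gaussian laws for basin sizes have also been studied for Kuramoto rings [8]. The logarithmic variance found here comes from the theorem of Keating and Snaith [9].

Section II states the intermediate results and derives Theorem 3. Section III treats two quantum gates. The Appendix contains the remaining proofs.

## II. MAIN RESULT

We use the inner product $\langle A,B\rangle=\Re\operatorname{tr}(A^\dagger B)$. Let $\overline X$ be a $1$-periodic solution of (1) with smooth $1$-periodic controls $u^r_k$, and set $X_r=\overline XX_\infty$. The controls (2) give such a solution, because they force $\overline X(1-t)=\overline X(t)$.

Fix gains $f_k\neq0$ and a phase $\phi\in\mathbb R$. Put $V_\phi(Z)=V(e^{i\phi}Z)$ and apply
$$u_k=u_k^r-f_k^2\,V_\phi(X^\dagger H_kX_r). \tag{4}$$
The feedback of [1] is the case $\phi=0$. With $\widetilde H_k=X_r^\dagger H_kX_r$, the error satisfies
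$$\dot Z=Z\,Q(t)g_\phi(Z),\qquad Z(0)=X_\infty,\qquad Q(t)\xi=\sum_kf_k^2\langle\widetilde H_k(t),\xi\rangle\widetilde H_k(t). \tag{5}$$
Here $g_\phi(Z)\in\mathfrak{su}(n)$ is the left-trivialized gradient of $V_\phi$:
$$g_\phi(Z)=\tfrac12(U^\dagger-U)+\tfrac in\Im(\operatorname{tr}U)\,I,\qquad U=e^{i\phi}Z .$$
The operator $Q(t)$ on $\mathfrak{su}(n)$ is positive semidefinite. Its mean eigenvalue is the constant
$$c=\frac1{n^2-1}\sum_kf_k^2\|H_k\|^2 .$$

**Definition 1.** The *defect* of the reference is
$$\varepsilon=\sup_{s\le t\le s+1}\Big\|\int_s^t\big(Q(\tau)-c\,\mathrm{Id}\big)\,d\tau\Big\| .$$

**Remark 1.** A change of goal conjugates $Q$ by a constant isometry, so $\varepsilon$ does not depend on $X_\infty$.

When the defect is small, (5) is close to the following *auxiliary system*, run at speed $c$:
$$\dot W=Wg_\phi(W),\qquad W(0)=X_\infty. \tag{6}$$
If $\nu^n=1$, then $\bar\nu I$ is an equilibrium of both (5) and (6). The linearization of (6) there is $-\kappa\,\mathrm{Id}$, where $\kappa=\Re(e^{i\phi}\bar\nu)$. When $\kappa>0$ we denote by $\mathcal B_\phi(\nu)$ its basin of attraction for (6), which is open.

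The next two propositions and two theorems are proved in the Appendix.

**Proposition 1.** *Let $\kappa>0$, let $\mathcal C\subset\mathcal B_\phi(\nu)$ be compact, and let $0<\rho<c\kappa$. There are $\varepsilon_0,M>0$, independent of the reference trajectory, with the following property. If $\varepsilon<\varepsilon_0$, every solution of the differential equation in (5) with $Z(s)\in\mathcal C$ satisfies $\|Z(t)-\bar\nu I\|\le Me^{-\rho(t-s)}$ for $t\ge s$.*

**Proposition 2.** *For the controls (2), $\mathbb E\,\varepsilon\to0$ in the limit (3).*

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $X_\infty$. On the unit disc $\mathbb D$ define, with principal branches,
$$F(\zeta)=\int_0^\zeta\prod_{j=1}^n(1+\xi\lambda_j)^{-2/n}d\xi,\qquad \psi(\zeta)=\frac2n\sum_{j=1}^n\arg(1+\zeta\lambda_j).$$
By Lemma 1 in the Appendix, $F$ is a conformal map onto a convex, possibly unbounded, polygon $\Omega\ni0$. Its sides have distinct $n$-th roots of unity as outward normals. Sides are understood without their endpoints.

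**Theorem 1.** *For every $X_\infty\in\mathrm{SU}(n)$ and $\phi\in\mathbb R$, the solution of (6) is*
$$W(t)=e^{i\psi(\zeta)}\,(X_\infty+\bar\zeta I)(I+\zeta X_\infty)^{-1},\qquad \zeta=F^{-1}\big(r(t)e^{i\phi}\big), \tag{7}$$
*where $r(0)=0$ and $\dot r=\frac12(1-|\zeta|^2)|F'(\zeta)|$. If $\nu^n=1$ and $\Re(e^{i\phi}\bar\nu)>0$, then $X_\infty\in\mathcal B_\phi(\nu)$ if and only if the ray $\mathbb R_+e^{i\phi}$ leaves $\Omega$ through a side with outward normal $\nu$.*

For integers $|k|<n/4$, let $p_n(k)$ be the normalized Haar measure of $\mathcal B_0(\omega^k)$. Let $(\vartheta_1,\dots,\vartheta_{n-1})\in(-\pi,\pi)^{n-1}$ be random, with density proportional to
$$\prod_j|1+z_j|^2\prod_{j<l}|z_j-z_l|^2,\qquad z_j=e^{i\vartheta_j}. \tag{8}$$
Define
$$S=\sum_j\vartheta_j,\qquad J=\int_0^1(1-r)^{-2/n}\prod_j(1+rz_j)^{-2/n}dr,\qquad \eta=\frac{S+n\arg J}{2\pi}.$$

**Theorem 2.** *One has $\sum_{|k|<n/4}p_n(k)=1$ and $p_n(k)=\mathbb P(|\eta-k|<\frac12)$. In particular, $p_3(0)=p_4(0)=1$. As $n\to\infty$, uniformly in $|k|<n/4$,*
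$$p_n(k)=\sqrt{\frac{\pi}{\log n}}\,\Big(e^{-\pi^2k^2/\log n}+o(1)\Big). \tag{9}$$

We now use the auxiliary system to avoid the traps. Every goal can be written as $X_\infty=e^{i\Theta}$, with $\Theta$ Hermitian and with eigenvalues
$$\theta_1\le\dots\le\theta_n\le\theta_1+2\pi,\qquad\textstyle\sum_j\theta_j=0. \tag{10}$$
These numbers are unique, since (10) is the fundamental alcove. Call $d=\theta_n-\theta_1$ the *spread*. The goals with $d=2\pi$ form the cut locus of $I$, which has Haar measure zero.

Suppose first that $d<2\pi$. By Lemma 1, the point $F(e^{-i(\theta_1+\theta_n)/2})$ lies on a side with normal $1$. Theorem 1 then gives $X_\infty\in\mathcal B_\phi(1)$ for
$$\phi=\arg F\big(e^{-i(\theta_1+\theta_n)/2}\big). \tag{11}$$
If $d=2\pi$, no side has normal $1$, and the goal lies in no $\mathcal B_\phi(1)$.

To cover all goals, let $\mathcal K$ be the compact set of matrices with spread at most $\pi$. For $\phi=0$, system (6) preserves the eigenvectors and reads
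$$\dot\theta_j=-\sin\theta_j+\frac1n\sum_l\sin\theta_l .$$
The order and the sum of the $\theta_j$ are preserved. Since the sum is zero, $|\theta_1+\theta_n|\le(1-2/n)d$. Hence, for $d\le\pi$,
$$\dot d=-2\cos\frac{\theta_1+\theta_n}2\,\sin\frac d2\le-2\sin\frac\pi n\,\sin\frac d2 .$$
It follows that $\mathcal K\subset\mathcal B_0(1)$.

Choose $\mu>0$ such that the closed $\mu$-neighbourhood $\mathcal C$ of $\mathcal K$ in $\mathrm{SU}(n)$ lies in $\mathcal B_0(1)$. Fix $0<\rho<c$, take $\varepsilon_0$ and $M$ from Proposition 1, and fix $t_1>0$ with $Me^{-\rho t_1}<\mu$. The following is the algorithm of [1] with $N=2$ and without its tests involving $\delta$. A similar square-root step is used on $\mathrm U(n)$ in [2, Theorem 4].

**Algorithm 1.** Let $Y=e^{i\Theta/2}$. For $t<t_1$, apply $u_k=u_k^r-f_k^2V(Y^\dagger X^\dagger H_kX_r)$. For $t\ge t_1$, apply (4) with $\phi=0$. ∎

Assume $\varepsilon<\varepsilon_0$. Up to time $t_1$, the matrix $Y^\dagger Z$ solves the equation in (5) with $\phi=0$, starting from $Y\in\mathcal K$. Thus $\|Z(t_1)-Y\|<\mu$, so $Z(t_1)\in\mathcal C$. A second application of Proposition 1 gives $Z(t)\to I$ at rate $\rho$.

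Finally, consider (4) with $\phi=0$ and a Haar-distributed goal. Exhaust $\mathcal B_0(\omega^k)$ by compact sets. By Propositions 1 and 2, the probability that $Z\to\omega^{-k}I$ has lower limit at least $p_n(k)$. These events are disjoint and the $p_n(k)$ sum to one, so each probability converges to $p_n(k)$. This completes the proof of the main result.

**Theorem 3.** *Let (1) be controllable, $n\ge3$, and let the gains $f_k\ne0$ be fixed. With the reference controls (2), the following hold in the limit (3).*

1. *Let $X_\infty$ be Haar distributed and independent of the reference, and apply (4) with $\phi=0$. For $|k|<n/4$, the probability that $X(t)-\omega^kX_r(t)\to0$ tends to $p_n(k)$. The limiting probability of success is therefore $1$ for $n\le4$, and is asymptotic to $\sqrt{\pi/\log n}$ as $n\to\infty$.*
2. *For each fixed goal with spread $d<2\pi$, the smooth controls (4), (11) give $X(t)-X_r(t)\to0$ exponentially, with probability tending to one.*
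3. *For each $0<\rho<c$, with probability tending to one, Algorithm 1 gives $\|X(t)-X_r(t)\|=O(e^{-\rho t})$ for all goals simultaneously. Its controls are smooth except at $t_1$.*

**Remark 2.** The test $V(\overline Z_{\ell+1}^\dagger\overline Z_\ell)>\delta$ that [1] imposes on consecutive translations forces $N$ to grow with $n$. Indeed, $\delta\ge V(\omega I)=n\cos(2\pi/n)$, so each step has length less than $2\pi/\sqrt n$. If $V(X_\infty)\le0$, then $\|X_\infty-I\|\ge\sqrt{2n}$, and hence $N>n/(\pi\sqrt2)$.

**Remark 3.** For the given gains, no reference gives a local exponential rate better than $c$. The linearization of (5) at $I$, with $\phi=0$, is $\dot\xi=-Q(t)\xi$. By Liouville's formula its $n^2-1$ Floquet multipliers have product $e^{-c(n^2-1)}$, so one of them has modulus at least $e^{-c}$.

## III. QUANTUM MECHANICAL EXAMPLES

The two-spin model of [1] has $n=4$, $m=6$, $\|H_k\|^2=2$ and $f_k=1$. The optimal rate is therefore $c=4/5$. Its C–NOT goal has eigenvalues $1,1,i,-i$, so
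$$F'(\zeta)=\frac1{(1+\zeta)\sqrt{1+\zeta^2}},\qquad F(\zeta)=\frac1{\sqrt2}\Big(\operatorname{arsinh}1-\operatorname{arsinh}\frac{1-\zeta}{1+\zeta}\Big).$$
The polygon is the half-strip
$$\Re w<\frac{\log(1+\sqrt2)}{\sqrt2},\qquad|\Im w|<\frac{\pi}{2\sqrt2}.$$
For $|\phi|<\pi/2$, system (6) reaches $I$ exactly when $|\tan\phi|<\pi/(2\log(1+\sqrt2))$. This includes the value $\phi=0$ used in [1].

Next take the multiply controlled phase gate
$$X_\infty=e^{-i\alpha/n}\operatorname{diag}(1,\dots,1,e^{i\alpha}),\qquad0<\alpha<2\pi .$$
With $\lambda_1=e^{-i\alpha/n}$, $\lambda_n=e^{i\alpha}\lambda_1$ and $y=(1+\zeta\lambda_n)/(1+\zeta\lambda_1)$, one finds
$$F=\frac{y^{1-2/n}-1}{(1-2/n)(\lambda_n-\lambda_1)} .$$
The polygon is a wedge with normals $1$ and $\omega$. Its vertex has argument $\frac\pi2-\frac{(n-2)\alpha}{2n}$.

For three qubits and $\alpha=3\pi/2$, this argument is $-\pi/16$. In the limit (3), the untranslated feedback of [1] therefore generates $e^{i\pi/4}X_\infty$. Any fixed phase $-\pi/2<\phi<-\pi/16$ generates $X_\infty$ itself.

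## IV. CONCLUDING REMARKS

In the high-excitation limit, the untranslated feedback generates almost every gate up to a global phase. For large $n$ that phase is usually wrong, although the probability of success decays only like $(\log n)^{-1/2}$. The phase (11) corrects it without changing the target, in contrast with the phase change of the goal in [2, Remark 1].

Theorems 1 and 2 concern the gradient flow itself and involve no averaging. Their transfer to system (1) requires a small defect. We have not estimated how large $a$ and $n_f$ must be as functions of $n$, and we make no claim about the basins of weakly excited references.

## APPENDIX

### A. The polygon

We use two classical facts [10]. Let $F$ be holomorphic on $\mathbb D$, with $F(0)=0$, $F'(0)=1$ and $\Re(1+\zeta F''/F')>0$. Then $F$ is injective with convex image. Moreover, $\Re(F(\zeta)/\zeta)>1/2$ on $\mathbb D$ (Marx–Strohhäcker).

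**Lemma 1.** *The map $F$ is conformal onto a convex polygon. Its sides are the images of the arcs of $\partial\mathbb D$ between the points $-\bar\lambda_j$. Their outward normals are $n$-th roots of unity. The normal is multiplied by $\omega^q$ when a point $-\bar\lambda_j$ of multiplicity $q$ is crossed counterclockwise. A side with normal $1$ exists if and only if $d<2\pi$, and it is then the image of $\{e^{ix}:-\pi-\theta_1<x<\pi-\theta_n\}$.*

*Proof.* The function
$$1+\frac{\zeta F''}{F'}=\frac1n\sum_j\frac{1-\zeta\lambda_j}{1+\zeta\lambda_j}$$
has positive real part, so $F$ is injective with convex image. It extends holomorphically across each arc. There the outward normal is $\nu=\zeta F'/|F'|=\zeta e^{-i\psi}$.

For $|\zeta|=1$ we have $e^{2i\arg(1+\zeta\lambda_j)}=\zeta\lambda_j$. Hence $e^{in\psi}=\zeta^n$ and $\nu^n=1$. So $\nu$ is constant on each arc, and the image of the arc is straight. At a point $-\bar\lambda_j$ of multiplicity $q$, the function $\psi$ drops by $2\pi q/n$. At that point $F$ has a finite limit, which is a vertex, if $q<n/2$, and it tends to infinity otherwise.

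If $d<2\pi$, then on the stated arc $2\arg(1+e^{i(x+\theta_j)})=x+\theta_j$. Thus $\psi=x$ and $\nu=1$. Conversely, suppose $\nu=1$ at $\zeta$. The numbers $2\arg(1+\zeta\lambda_j)-\psi$ are then arguments of the $\lambda_j$, with sum zero and spread less than $2\pi$. Uniqueness in (10) gives $d<2\pi$. ∎

*Proof of Theorem 1.* Let $\zeta(t)$ solve
$$\dot\zeta=\tfrac12(1-|\zeta|^2)e^{i\gamma},\qquad\gamma=\phi+\psi(\zeta),\qquad\zeta(0)=0 .$$
Since $|\zeta(t)|\le\tanh(t/2)$, the solution exists in $\mathbb D$ for all $t\ge0$. Since $\arg F'=-\psi$, we have $F(\zeta(t))=r(t)e^{i\phi}$ with $r$ as stated.

Define $W$ by (7). The matrix $U=e^{i\phi}W$ has constant eigenvectors and unimodular eigenvalues
$$w_j=e^{i\gamma}y_j,\qquad y_j=\frac{\lambda_j+\bar\zeta}{1+\zeta\lambda_j}=\lambda_je^{-2i\arg(1+\zeta\lambda_j)} .$$
The last expression shows that $\det W=1$. We have the identities
$$\frac{1-|\zeta|^2}{1+\zeta\lambda_j}=1-\zeta y_j,\qquad\frac{\lambda_j(1-|\zeta|^2)}{1+\zeta\lambda_j}=y_j-\bar\zeta . \tag{12}$$
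They give $\dot y_j=\frac12e^{-i\gamma}(1-\zeta y_j)-\frac12e^{i\gamma}y_j(y_j-\bar\zeta)$. Therefore
$$\dot w_j=\tfrac12(1-w_j^2)+i\sigma w_j,\qquad\sigma=\dot\gamma+\Im(e^{i\gamma}\bar\zeta).$$
As $\det U$ is constant, $\sum_j\dot w_j/w_j=0$. This forces $\sigma=\frac1n\Im\operatorname{tr}U$, so $W$ solves (6).

The speed $\dot r$ is bounded below on compact subsets of $\Omega$. Hence $r(t)$ increases to the distance $r_*\le\infty$ at which the ray leaves $\Omega$. If it leaves through a side with normal $\nu$, then $\zeta(t)$ tends to a point $\zeta_*$ of the corresponding arc. In that case $y_j\to\bar\zeta_*$ for all $j$, and $W\to e^{i\psi(\zeta_*)}\bar\zeta_*I=\bar\nu I$.

Conversely, suppose $W\to\bar\nu I$ with $\kappa>0$. By (12),
$$\frac d{dt}\log\dot r=-\Re(e^{i\gamma}\bar\zeta)-\frac1n\Re\sum_je^{i\gamma}(y_j-\bar\zeta)=-\frac{V_\phi(W)}n\longrightarrow-\kappa .$$
Thus $r_*<\infty$. The equilibrium $\bar\nu I$ is exponentially stable and does not move with $\phi$, so all nearby phases give the same limit. If the ray left through a vertex, nearby rays would leave through two different sides and give two different limits. So the ray leaves through a side, and by the previous paragraph its normal is $\nu$. ∎

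### B. The volumes of the basins

**Lemma 2.** *One has $\Re J\ge\frac12$, $\sum_{|k|<n/4}p_n(k)=1$ and $p_n(k)=\mathbb P(|\eta-k|<\frac12)$.*

*Proof.* A Haar-distributed goal almost surely has simple spectrum. Then $\Omega$ is a bounded $n$-gon with one side for each normal $\omega^j$.

For $j\in\mathbb Z$, let $\beta_j$ be the argument of the vertex between the normals $\omega^j$ and $\omega^{j+1}$. Since $0\in\Omega$, we can take $\beta_j$ within $\pi/2$ of both $2\pi j/n$ and $2\pi(j+1)/n$. The sequence $\beta_j$ is strictly increasing, and Theorem 1 gives
$$p_n(k)=\mathbb P(\beta_{k-1}<0<\beta_k).$$
The event on the right is empty unless $|k|<n/4$.

Replacing $X_\infty$ by $\omega X_\infty$ preserves Haar measure and replaces $\Omega$ by $\bar\omega\Omega$. It therefore replaces $\beta_j$ by $\beta_{j+1}-2\pi/n$. Consequently,
$$\beta_j\ \text{ has the law of }\ \beta_0+2\pi j/n . \tag{13}$$

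Put $\vartheta_j=\theta_j+\pi-\theta_n$ for $j<n$. This is an affine bijection from the interior of (10) onto $\{-\pi<\vartheta_1<\dots<\vartheta_{n-1}<\pi\}$. It turns Weyl's density $\prod_{j<l}|e^{i\theta_j}-e^{i\theta_l}|^2$ into (8). Also, $\pi-\theta_n=(S+\pi)/n$.

By Lemma 1, the vertex with argument $\beta_0$ is $F(\zeta_0)=\zeta_0J$, where $\zeta_0=e^{i(\pi-\theta_n)}$. The Marx–Strohhäcker inequality gives $\Re J\ge\frac12$. We obtain
$$\beta_0=\frac{S+\pi}n+\arg J=\frac{2\pi}n\Big(\eta+\frac12\Big). \tag{14}$$
Indeed, the two sides are continuous on a connected set and agree modulo $2\pi$. They both equal $\pi/n$ when the $\vartheta_j$ are symmetric about $0$.

The function $\eta$ is odd and real analytic on $(-\pi,\pi)^{n-1}$. At the origin, $2\pi\,\partial\eta/\partial\vartheta_1$ equals $1$ minus a weighted mean of $2r/(1+r)$ over $(0,1)$, so it is positive. Hence $\eta$ is not constant, and its law is symmetric and has no atoms.

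By (13) and (14), almost surely no $\beta_j$ vanishes. So the $p_n(k)$ sum to one, and
$$p_n(k)=\mathbb P(\beta_k>0)-\mathbb P(\beta_{k-1}>0)=\mathbb P(|\eta+k|<\tfrac12)=\mathbb P(|\eta-k|<\tfrac12).\qquad∎$$

We now work in $L^2$ of the unit circle. Let $P$ be the orthogonal projection onto the polynomials of degree less than $n$. Let $\Pi$ be the projection onto the subspace $E_n$ of those that vanish at $-1$. The difference $P-\Pi$ has rank one.

The law (8) is the determinantal process with kernel $\Pi$. For a bounded function $h$, viewed as a multiplication operator, the standard formulas [11] read
$$\mathbb E\prod_jh(z_j)=\det(\Pi h\Pi|_{E_n}),\quad\ \mathbb E\sum_jh(z_j)=\operatorname{tr}(\Pi h),\quad\ \operatorname{Var}\sum_jh(z_j)=\|(1-\Pi)h\Pi\|_{HS}^2 .$$
Put $\mathcal N(h)=\|(1-P)hP\|_{HS}$. Then
$$\mathcal N(h)^2=\sum_{l\in\mathbb Z}\min(|l|,n)|\hat h_l|^2=\frac12\iint|h(z)-h(z')|^2|P(z,z')|^2 . \tag{15}$$
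Since $P-\Pi$ has rank one and $\operatorname{tr}(Ph)=n\hat h_0$,
$$\mathbb E\Big|\sum_jh(z_j)\Big|^2\le\mathcal N(h)^2+2\|h\|_\infty^2\qquad\text{whenever }\hat h_0=0. \tag{16}$$

Define
$$\chi(e^{i\vartheta})=2\int_0^1\arg(1+re^{i\vartheta})\,dr=2\sum_{l\ge1}\frac{(-1)^{l-1}\sin l\vartheta}{l(l+1)},\qquad L=S-\sum_j\chi(z_j).$$
The function $\chi$ is continuous on the circle, and $\mathcal N(\chi)$ is bounded in $n$. In the rest of this subsection, constants do not depend on $n$.

**Lemma 3.** $\mathbb P(|2\pi\eta-L|>n^{-1/2})=O(n^{-1/2})$.

*Proof.* Let $n\ge8$, and put
$$\Lambda(r)=\sum_j\log(1+rz_j),\qquad w=-\frac{2\Lambda}n,\qquad B=1+\int_0^1(1-r)^{-1/4}|\Lambda|^2dr .$$
By (16), $\mathbb E|\Lambda(r)|^2\le C(1+\log^2(1-r))$. Hence $\mathbb EB\le C$.

Relative to the eigenvalue law of a Haar matrix in $\mathrm U(n-1)$, the law (8) has density $\frac1n\prod_j|1+z_j|^2$. So the event $\prod_j|1+z_j|\ge1$ has probability at least $1-1/n$. We work on this event.

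The inequalities $|1+rz_j|^2\ge r|1+z_j|^2$ and $|1+rz_j|\ge1-r$ give
$$|e^{w}|\le\min\big(r^{-1},(1-r)^{-2}\big)\le4 .$$
Therefore $|e^w-1|\le4|w|$ and $|e^w-1-w|\le2|w|^2$. We also have
$$0\le(1-r)^{-2/n}-1\le\tfrac2n(1-r)^{-1/4}|\log(1-r)| .$$
Since $J=\int_0^1(1-r)^{-2/n}e^{w}dr$, the Cauchy–Schwarz inequality yields
$$|J-1|\le\frac{C\sqrt B}n,\qquad\Big|\Im J-\int_0^1\Im w\,dr\Big|\le\frac{CB}{n^2}.$$
Because $\Re J\ge\frac12$, Taylor's formula for the logarithm gives $|\arg J-\Im J|\le2|J-1|^2$. Finally, $n\int_0^1\Im w\,dr=-\sum_j\chi(z_j)$. Thus $|2\pi\eta-L|\le CB/n$, and Markov's inequality concludes the proof. ∎

**Lemma 4.** *Let $\Phi_n(t)=\mathbb Ee^{itL}$ and $b_n=\sqrt{2\log n}$. For every $A>0$,*
$$\int_{|\tau|\le Ab_n}\big|\Phi_n(\tau/b_n)-e^{-\tau^2/2}\big|\,d\tau\longrightarrow0 .$$

*Proof.* Keating and Snaith [9] compute the joint moments of the modulus and argument of the characteristic polynomial of a Haar unitary matrix. For size $n-1$ and the second power of the modulus, their formula gives
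$$\mathbb Ee^{itS}=\prod_{j=2}^n\frac{\Gamma(j)^2}{\Gamma(j+t)\Gamma(j-t)}=e^{-t^2(\log n+O(1))},\qquad|t|\le\tfrac12 .$$
By (16), $L-S$ is bounded in $L^2$. Hence $\Phi_n(\tau/b_n)\to e^{-\tau^2/2}$ for each $\tau$.

We next bound $\Phi_n$ on $|t|\le A$. Let $h_t=e^{it(\vartheta-\chi)}$, with $\vartheta\in(-\pi,\pi)$. The singular values $\sigma_j$ of $\Pi h_t\Pi|_{E_n}$ lie in $[0,1]$, and their product is $|\Phi_n(t)|$. Let $s_n(t)$ be the smallest one. We have
$$\sum_j(1-\sigma_j^2)\ge n-1-\|Ph_tP\|_{HS}^2=\mathcal N(h_t)^2-1 .$$
Applying $\sigma\le e^{-(1-\sigma^2)/2}$ to all singular values but the smallest gives
$$|\Phi_n(t)|\le s_n(t)\,e^{1-\mathcal N(h_t)^2/2}.$$

The integral in (15) shows that $\mathcal N(e^{it\vartheta})\le\mathcal N(h_t)+|t|\mathcal N(\chi)$. For $l\ne t$, the $l$-th Fourier coefficient of $e^{it\vartheta}$ has modulus $|\sin\pi t|/(\pi|t-l|)$. Therefore
$$\mathcal N(e^{it\vartheta})^2\ge\frac{\sin^2(\pi t)\,\log n}{\pi^2(A+1)^2}.$$
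So there are $C_A,\gamma_A>0$ such that
$$|\Phi_n(t)|\le C_A\,s_n(t)\,n^{-\gamma_A\sin^2\pi t},\qquad|t|\le A. \tag{17}$$
On $|t|\le\frac12$ this is a Gaussian majorant in the variable $\tau=b_nt$, so dominated convergence applies there.

It remains to treat the neighbourhoods of the nonzero integers. Let $q\ge1$ be an integer. The function $h_{-q}=z^{-q}e^{iq\chi}$ is continuous, does not vanish, and has winding number $-q$. Its Toeplitz operator on the Hardy space $H^2$ is therefore Fredholm of index $q$ [12], and it annihilates some unit vector $v$.

The spaces $E_n$ increase. Their union is dense in $H^2$, because a vector orthogonal to all $(1+z)z^l$ has Fourier coefficients of constant modulus. Hence $\Pi v\to v$ and $\Pi h_{-q}\Pi v\to0$. This proves $s_n(-q)\to0$, and taking adjoints gives $s_n(q)\to0$.

The function $s_n$ is Lipschitz in $t$, uniformly in $n$. By (17), for each integer $q\neq0$,
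$$b_n\int_{|t-q|\le1/2,\ |t|\le A}|\Phi_n(t)|\,dt\le C\big(s_n(q)+b_n^{-1}\big)\longrightarrow0 .$$
Only finitely many $q$ occur, which finishes the proof. ∎

*Proof of Theorem 2.* By Lemma 2, only (9) remains. Let $w$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion and Lemma 4 give, uniformly in $y\in\mathbb R$,
$$b_n\,\mathbb E\,w(L-y)=\frac{e^{-y^2/(2b_n^2)}}{\sqrt{2\pi}}\int w+o(1).$$
The indicator of a bounded interval lies between two such functions whose integrals are arbitrarily close, namely the Beurling–Selberg functions [13]. So the formula also holds for indicators of bounded intervals.

Take $y=2\pi k$ and the intervals centred at $0$ with half-lengths $\pi\pm\epsilon$. Lemma 3 and $b_nn^{-1/2}\to0$ give, on letting $\epsilon\to0$,
$$b_n\,p_n(k)=\sqrt{2\pi}\,e^{-2\pi^2k^2/b_n^2}+o(1).$$
This is (9). ∎

### C. Averaging

*Proof of Proposition 1.* Let $Z_*=\bar\nu I$, and let $\Psi_t$ be the flow of (6). We have $g_\phi(Z_*)=0$ and $\|Q\|\le(n^2-1)c$. By Gronwall's inequality, on $[s,s+\tau]$,
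$$\|Z-Z_*\|+\|\dot Z\|\le C_\tau\|Z(s)-Z_*\| .$$
On this interval, the primitive of $Q-c\,\mathrm{Id}$ that vanishes at $s$ is bounded by $(\tau+1)\varepsilon$. Integrate $Z(Q-c\,\mathrm{Id})g_\phi(Z)$ by parts and apply Gronwall's inequality again. This gives
$$\|Z(s+\tau)-\Psi_{c\tau}(Z(s))\|\le C'_\tau\,\varepsilon\,\|Z(s)-Z_*\| , \tag{18}$$
with constants independent of the reference and of $s$.

The differential of $\Psi_c$ at $Z_*$ is $e^{-c\kappa}\mathrm{Id}$. By (18) with $\tau=1$, there is $R>0$ such that, for small $\varepsilon$,
$$\|Z(s)-Z_*\|\le R\ \Longrightarrow\ \|Z(s+1)-Z_*\|\le e^{-\rho}\|Z(s)-Z_*\| .$$
By compactness, some $\Psi_{c\tau}(\mathcal C)$ lies within $R/2$ of $Z_*$. For small $\varepsilon$, (18) then places $Z(s+\tau)$ within $R$ of $Z_*$ whenever $Z(s)\in\mathcal C$. Iterating the contraction proves the claim. ∎

The last proof uses two results on rough paths [14, Chapters 3, 8 and 9].

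- Suppose that the increments of a family of smooth random paths over $[\sigma,\tau]$, and their second iterated integrals, have $L^p$ norms at most $C_p|\tau-\sigma|^{1/2}$ and $C_p|\tau-\sigma|$ respectively, for all $p$. Then their lifts are tight in the $\alpha$-Hölder rough path topology, for $\frac13<\alpha<\frac12$.
- If the lifts converge in law to Stratonovich Brownian motion, the solutions of a smooth differential equation on a compact manifold driven by these paths converge in law to the Stratonovich solution.

*Proof of Proposition 2.* Let $\mathcal R$ be the orthogonal representation of $\mathrm{SU}(n)$, by conjugation with $\mathrm{Ad}$, on the traceless symmetric operators of $\mathfrak{su}(n)$. It fixes no nonzero vector, because $\mathrm{Ad}$ is irreducible. The operator $Q(t)-c\,\mathrm{Id}$ is the image of a constant vector under $\mathcal R(X_r(t))^{\mathsf T}$. By periodicity and the symmetry $\overline X(1-t)=\overline X(t)$, it suffices to prove
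$$\mathbb E\sup_{0\le t\le1/2}\Big\|\int_0^t\mathcal R(\overline X)\Big\|\longrightarrow0 . \tag{19}$$

Put $b=a/\sqrt{12}$ and $a_{k\ell}=2b\,\xi_{k\ell}$. The $\xi_{k\ell}$ are independent, symmetric, bounded and of variance one. Fix $s\in(0,\frac12)$ and $D>0$. On $[0,D]$, the path $G(\tau)=\overline X(s+\tau/b^2)\overline X(s)^{-1}$ solves $dG=\sum_kH_kG\,dy_k$, where
$$\dot y_k=\sum_{\ell\le n_f}\xi_{k\ell}e_\ell,\qquad e_\ell(\tau)=\frac2b\sin\big(2\pi\ell(s+\tau/b^2)\big).$$
The $e_\ell$, $\ell\ge1$, form an orthonormal basis of $L^2(-sb^2,(\frac12-s)b^2)$. For large $b$, this interval contains $[0,D]$.

For $\varphi\in L^2(0,D)$ we have $\int\varphi\,dy_k=\sum_{\ell\le n_f}\xi_{k\ell}\langle\varphi,e_\ell\rangle$. The coefficients are $O(1/b)$ uniformly in $\ell$, and the variance is at most $\|\varphi\|_2^2$. If $\varphi\in C^1_c(0,D)$, integration by parts gives $\langle\varphi,e_\ell\rangle=O(b/\ell)$. The variance is then $\|\varphi\|_2^2-O(b^2/n_f)$. By (3) and density, the variance tends to $\|\varphi\|^2_2$ for every $\varphi$. Lindeberg's theorem shows that these integrals converge jointly in law to the Wiener integrals of independent Brownian motions $B_k$.

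For $k\ne k'$ and $\varphi_2\in L^2((0,D)^2)$, the inequalities of Khintchine and Bessel give
$$\Big\|\int\varphi\,dy_k\Big\|_{L^p}\le C_p\|\varphi\|_2,\qquad\Big\|\iint\varphi_2\,dy_k\,dy_{k'}\Big\|_{L^p}\le C_p\|\varphi_2\|_2 .$$
Approximating $\varphi_2$ by finite sums of products extends the joint convergence to the double integrals. Now take indicators of intervals and of triangles. The iterated integrals with $k=k'$ are half squares of increments. We thus obtain both the moment bounds needed for tightness and the convergence of the finite-dimensional laws of the lifts.

Hence $G$ converges in law to the solution $G_\infty$ of $dG_\infty=\sum_kH_kG_\infty\circ dB_k$. For $\sigma\le\tau$,
$$\mathbb E\,\mathcal R\big(G_\infty(\tau)G_\infty(\sigma)^{-1}\big)=e^{(\tau-\sigma)\mathcal L},\qquad\mathcal L=\tfrac12\sum_kd\mathcal R(H_k)^2 .$$
The operator $\mathcal L$ is symmetric and nonpositive. Its kernel is annihilated by every $d\mathcal R(H_k)$, hence by all of $\mathfrak{su}(n)$ by controllability. So $\mathcal L$ is negative definite, and
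$$\mathbb E\Big\|\frac1D\int_0^D\mathcal R(G_\infty)\Big\|_{HS}^2=\frac1{D^2}\int_0^D\!\!\int_0^D\operatorname{tr}e^{|\tau-\sigma|\mathcal L}\,d\sigma\,d\tau\le\frac CD .$$

Put $h=D/b^2$ and $A_h(s)=\frac1h\int_s^{s+h}\mathcal R(\overline X)$. We have shown that $\limsup\mathbb E\|A_h(s)\|\le\sqrt{C/D}$ for each $s\in(0,\frac12)$. On the other hand,
$$\sup_{0\le t\le1/2}\Big\|\int_0^t\mathcal R(\overline X)\Big\|\le Ch+\int_0^{1/2}\|A_h(s)\|\,ds .$$
The integrand is uniformly bounded, so the reverse Fatou lemma bounds the upper limit in (19) by $\sqrt{C/D}$. Letting $D\to\infty$ proves (19). ∎

## REFERENCES

[1] H. B. Silveira, P. S. Pereira da Silva and P. Rouchon. A time-periodic Lyapunov approach for motion planning of controllable driftless systems on SU(n). arXiv:0902.4437, 2009.

[2] H. B. Silveira, P. S. Pereira da Silva and P. Rouchon. Quantum gate generation by T-sampling stabilization. arXiv:1308.1504, 2013.

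[3] G. Araújo. Periodic trajectory tracking for control-affine driftless systems on compact Lie groups. arXiv:1902.03058, 2019.

[4] P. de Fouquieres and S. G. Schirmer. Quantum control landscapes: a closer look. arXiv:1004.3492, 2010.

[5] P. Birtea, I. Caşu and D. Comănescu. Constraint optimization and SU(N) quantum control landscapes. arXiv:2103.11132, 2021.

[6] I. A. Dynnikov and A. P. Veselov. Integrable gradient flows and Morse theory. arXiv:dg-ga/9506004, 1995.

[7] S. A. Marvel, R. E. Mirollo and S. H. Strogatz. Phase oscillators with global sinusoidal coupling evolve by Möbius group action. arXiv:0904.1680, 2009.

[8] D. A. Wiley, S. H. Strogatz and M. Girvan. The size of the sync basin. *Chaos*, 16:015103, 2006.

[9] J. P. Keating and N. C. Snaith. Random matrix theory and $\zeta(1/2+it)$. *Comm. Math. Phys.*, 214:57–89, 2000.

[10] S. S. Miller and P. T. Mocanu. *Differential Subordinations: Theory and Applications*. Marcel Dekker, 2000.

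[11] G. W. Anderson, A. Guionnet and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

[12] A. Böttcher and B. Silbermann. *Introduction to Large Truncated Toeplitz Matrices*. Springer, 1999.

[13] J. D. Vaaler. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.*, 12:183–216, 1985.

[14] P. K. Friz and M. Hairer. *A Course on Rough Paths*. Springer, 2014.
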